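\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\rm E}}
\newcommand{\Pto}{\overset{P}{\longrightarrow}}
\newcommand{\bb}{{\beta\beta}}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Eigenvalue-Corrected Standard Errors with\\ Two-Way Clustering and Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way cluster-robust variance matrices are commonly made positive semidefinite by setting their negative eigenvalues to zero. We show that this has a first-order effect on slope standard errors when the regression includes dummies for both clustering dimensions. In a balanced Gaussian panel with $G$ and $H$ clusters of comparable number, the conventional estimator is consistent before it is corrected. Afterwards, it overstates the variance by a factor asymptotic to $\kappa\log G$, and we find $\kappa$ in closed form. The resulting tests have size and local power tending to zero. For the cluster jackknife, the correction instead adds back the intersection term. A bound that requires no distributional assumptions shows that the corrected three-term jackknife is close to the two-term one whenever the fixed effects are large relative to their standard errors. Correcting only the slope block avoids both problems.
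\end{abstract}

\section{Introduction}

The two-way cluster-robust variance estimator (CRVE) of Cameron, Gelbach, and Miller (2011) adds two one-way CRVEs and subtracts a third, so it can be indefinite. Those authors suggest replacing its negative eigenvalues by zero, a device also used for spectral estimators by Politis (2011). When the number of regressors is fixed and the normalized estimator has a positive definite limit, the correction eventually does nothing. MacKinnon, Nielsen, and Webb (2024), hereafter MNW, prove on this basis that the corrected version of their two-way cluster jackknife is consistent.

That theorem excludes cluster fixed effects, and the simulations in MNW look quite different when they are present. Without fixed effects, the correction barely matters. With them, it lowers rejection frequencies sharply, and the corrected jackknife behaves almost exactly like the estimator that omits the third term. MNW attribute the lower rejection frequencies to the way the slope loads on the negative eigenvectors. They also point out that the corrected standard error depends on the reference category, and they illustrate this with the native two-way option in \texttt{Stata}. These findings suggest a simple question. What does the corrected CRVE estimate when the regression contains the cluster dummies?

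We are not aware of any earlier answer. The asymptotic theory in Davezies, D'Haultf\oe uille, and Guyonvarch (2025) has a fixed number of regressors. Jing and Mikusheva (2026) allow two-way fixed effects and show that conventional estimators can understate the variance in unbalanced panels, but their concern is the bias of quadratic forms in the residuals. The bias studied here has the opposite sign, and it arises in balanced panels where those quadratic forms are consistent. Yap (2026) truncates the eigenvalues of the known weight matrix that defines a CRVE, which is a different operation from truncating those of the estimate.

In Section 2, we define the estimators and observe that cluster fixed effects make the conventional CRVE indefinite in essentially every sample. In Section 3.1, we show that its corrected version diverges logarithmically relative to the true variance, and we obtain the exact constant. In Section 3.2, we show that the corrected jackknife turns into the two-term jackknife. Section 4 concludes, and the proofs are in two appendices.

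\section{The Eigenvalue Correction with Cluster Fixed Effects}

There are $N$ observations, with $G$ clusters in one dimension, $H$ in the other, and $I$ non-empty intersections. The model is
\begin{equation}
y=Z\beta+D\theta+u,\qquad X=[Z\;\;D],
\end{equation}
where $Z$ has a fixed number $p$ of columns and $D$ has $G+H-1$. We consider two codings of the fixed effects. Coding~A, used by MNW, includes every cluster dummy except the last one in the $H$ dimension. Coding~B includes a constant and drops the last dummy in each dimension.

Let $\hat u$ denote the OLS residuals, and let $\hat s_g$, $\hat s_h$, and $\hat s_{gh}$ be the sums of $X_i^\top\hat u_i$ over a cluster or an intersection. The conventional CRVE is
\begin{equation}\label{cv1}
\hat V_1^{(3)}=(X^\top X)^{-1}\Big(c_G\sum_g\hat s_g\hat s_g^\top+c_H\sum_h\hat s_h\hat s_h^\top-c_I\sum_{g,h}\hat s_{gh}\hat s_{gh}^\top\Big)(X^\top X)^{-1},
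\end{equation}
where $c_J=J(N-1)/((J-1)(N-k))$ and $k=p+G+H-1$. For a symmetric matrix $A$, let $A^+$ be obtained by setting its negative eigenvalues to zero, and put $A^-=A^+-A$. The corrected CRVE is $\hat V_1^{(3+)}=(\hat V_1^{(3)})^+$. Subscripts $\beta$ and $\theta$ denote blocks, so slope standard errors come from $[\hat V_1^{(3+)}]_\bb$. Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\iota$ is a vector of ones.

The correction is almost always triggered. Choose $v$ with $Xv=\iota$. Residuals sum to zero within every cluster, so $v^\top\hat s_g=v^\top\hat s_h=0$. The middle factor of \eqref{cv1} therefore has quadratic form $-c_I\sum(\iota^\top\hat u_{gh})^2$ at $v$, which is negative unless the residuals also sum to zero within every intersection.

For the jackknife, let $\hat V_J^{\rm JK}$ be $(J-1)/J$ times the sum of outer products of the changes in $(\hat\beta,\hat\theta)$ when one cluster in dimension $J\in\{G,H,I\}$ is omitted. Following MNW, define
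\[
\hat V_3^{(2)}=\hat V_G^{\rm JK}+\hat V_H^{\rm JK},\qquad
\hat V_3^{(3)}=\hat V_3^{(2)}-\hat V_I^{\rm JK},\qquad
\hat V_3^{(3+)}=(\hat V_3^{(3)})^+ .
\]
Here we use Coding A. We suppose that omitting an intersection leaves $X$ with full rank and that omitting a $G$ or $H$ cluster lowers its rank by exactly one. As in MNW, the fixed effect of an omitted cluster is set to zero. Omitting the reference cluster makes the remaining dummies collinear, and we then set $\theta_1$ to zero. The correction is applied to the whole $k\times k$ matrix, which is how we read the simulations in MNW.

\section{Properties of the Corrected CRVEs}

\subsection{The Conventional CRVE}

The asymptotic results use the following assumption.

\begin{assumption}\label{as}
\begin{itemize}
\item[(a)] Each intersection contains one observation, $G\to\infty$, and $G/H\to c\in(0,\infty)$, with $c\notin\{1/4,4\}$.
\item[(b)] The regressors are $z_{gh}=\xi_g+\zeta_h+\nu_{gh}$. All components are independent normal $p$-vectors with mean zero and variance matrices $\Omega_G$, $\Omega_H$, and $\Omega$, respectively, and $\Omega$ is positive definite.
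\item[(c)] The $u_{gh}$ are independent ${\rm N}(0,\sigma^2)$ and independent of the regressors.
\end{itemize}
\end{assumption}

Assumption 1 is deliberately favorable to the CRVE. The panel is balanced, every leverage tends to zero, and $N^{1/2}(\hat\beta-\beta)$ is asymptotically ${\rm N}(0,\sigma^2\Omega^{-1})$. Adding cluster random effects to the disturbances would merely change $\theta$, on which $\hat V_1^{(3)}$ does not depend. Thus the standard two-way random-effects design is covered. The two excluded values of $c$ are those at which zero is an edge of a limiting spectrum.

To state the result, define
\begin{equation}\label{defs}
s(c)=\begin{cases}-\frac12+\frac i2\sqrt{4/c-1},&c<4,\\[2pt]-\frac12-\frac12\sqrt{1-4/c},&c>4,\end{cases}
\qquad
\Delta=1-c\big(1+s(c)\big)-\frac{1+s(1/c)}{c},
\end{equation}
and
\begin{equation}\label{K}
\Gamma=s(c)\,\Omega_G+s(1/c)\,\Omega_H+\Delta^{-1}\Omega,\qquad
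\cK=-\pi^{-1}\im(\Gamma^{-1}).
\end{equation}
At least one of $c$ and $1/c$ is below 4, so $\im\Delta<0$ and $\im\Gamma$ is positive definite. Hence $\Gamma$ is invertible, and $\cK=\pi^{-1}\Gamma^{-1}(\im\Gamma)\bar\Gamma^{-1}$ is positive definite.

\begin{theorem}\label{t1}
Under Assumption 1, the following hold for either coding.
\begin{itemize}
\item[(i)] $N[\hat V_1^{(3)}]_\bb\Pto\sigma^2\Omega^{-1}$.
\item[(ii)] $\dfrac{N}{\log G}\,[\hat V_1^{(3+)}]_\bb\Pto\sigma^2\cK$.
\end{itemize}
\end{theorem}

The proof is in Appendix A. Part (i) says that the slope block needs no repair. Part (ii) says that the repair makes confidence intervals too long by a factor of order $(\log G)^{1/2}$. Consequently, $t$-tests and Wald tests reject with probability tending to zero, both under the null and under every alternative at distance $O(N^{-1/2})$.

When $p=1$, the ratio of the corrected variance to the true one is asymptotic to $\kappa\log G$, where $\kappa=\Omega\cK$. If the regressor has no cluster components, then
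\[
\kappa=\frac{1}{2\pi}\Big(\sqrt{(4c-c^2)^+}+\sqrt{(4c^{-1}-c^{-2})^+}\Big).
\]
This equals $0.55$ at $c=1$, $0.53$ at $c=2$, and $0.10$ at $c=10$. If instead $c=1$ and $\Omega_G=\Omega_H=r\Omega$, then
\[
\kappa=\frac{\sqrt3\,(1+3r)}{\pi(1+6r+12r^2)}.
\]
Thus the inflation depends on variation in the regressor that has no effect on $\hat\beta$. Since $\log G$ grows slowly, these constants describe the rate of divergence and should not be read as finite-sample inflation factors.

The logarithm can be understood informally as follows. Arrange the residuals as a $G\times H$ matrix $\hat u$. The block of the middle factor of \eqref{cv1} for the first set of dummies is essentially $\hat u\hat u^\top$ with its diagonal deleted. Its spectrum is a Marchenko--Pastur law, shifted so that zero lies inside the support when $c<4$. The estimated covariance between the slope and each eigenvector is small. But removing a negative eigenvalue $\lambda$ raises the slope variance by roughly the square of that covariance divided by $|\lambda|$. The eigenvalues near zero are about evenly spaced, so these contributions form a harmonic series.

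\subsection{The Cluster-Jackknife CRVE}

The jackknife behaves differently, because setting an omitted fixed effect to zero changes that coefficient by its entire value. Write $\hat V_3^{(2)}=LL^\top$, where the $G+H$ columns of $L$ are the scaled omit-one-cluster changes. Let $L_\beta$ contain its first $p$ rows and $L_\theta$ the other $G+H-1$. Abbreviate $\hat V_I^{\rm JK}$ to $\cC$, and let $v_0=\tr(L_\beta L_\beta^\top+\cC_\bb)$. The next result is deterministic, so it allows unbalanced clusters, empty intersections, and any form of dependence.

\begin{theorem}\label{t2}
Suppose that $v_0>0$ and that $\cC_{\theta\theta}+v_0\mathbf I\preceq\eta^2L_\theta L_\theta^\top$ for some $0<\eta\le1/2$. Let $\mathbf n$ be a unit vector spanning the null space of $L_\theta$. Then
\[
\big\|[\hat V_3^{(3+)}]_\bb-[\hat V_3^{(2)}]_\bb\big\|_F\le\|L_\beta\mathbf n\|^2+18\,\eta\,v_0 .
\]
\end{theorem}

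The number $\eta$ is small when the fixed effects are large relative to the estimated standard errors. The trace of $[\hat V_3^{(2)}]_\bb$ is a sum of terms like $\|L_\beta\mathbf n\|^2$ over an orthonormal basis of $G+H$ vectors, so the first term in the bound is the share of a single direction. Apart from that share, the correction adds back everything that was subtracted.

Any sample can be brought into this regime without changing its information about $\beta$. Replace $y$ by $y+\lambda D\vartheta$, where no element of $\vartheta$ is zero. Then $\hat\beta$, $\hat u$, $L_\beta$, and $\cC$ are unchanged, while $L_\theta$ changes by $\lambda$ times a matrix of full row rank. Hence we may take $\eta=O(1/\lambda)$ as $\lambda\to\infty$. Under Assumption 1, no such rescaling is needed.

\begin{theorem}\label{t3}
Under Assumption 1, $N[\hat V_3^{(3)}]_\bb\Pto\sigma^2\Omega^{-1}$ and $N[\hat V_3^{(2)}]_\bb\Pto2\sigma^2\Omega^{-1}$. Moreover, the following hold for nonrandom $\theta$.
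\begin{itemize}
\item[(i)] If $|\theta_j|\ge1/\log G$ for all $j$, then $N[\hat V_3^{(3+)}]_\bb\Pto2\sigma^2\Omega^{-1}$.
\item[(ii)] If $|\theta_j|\ge1/\log G$ for $j=1$ and for all but $o(G)$ other values of $j$, then, for every $a\in\mathbb R^p$,
$Na^\top[\hat V_3^{(3+)}]_\bb\,a\ge2\sigma^2a^\top\Omega^{-1}a-o_P(1)$.
\end{itemize}
\end{theorem}

Theorems 2 and 3 are proved in Appendix B. In case (i), a two-sided $t$-test at the 5\% level has asymptotic size $0.56\%$. In case (ii), its asymptotic size is at most that. The condition in (ii) holds with probability tending to one when the cluster effects are drawn independently from a nondegenerate normal distribution.

These results supply a mechanism for the near coincidence of the corrected and two-term jackknife tests in Sections 5.1, 5.2, and 5.4 of MNW. They also agree with the finding in Section 5.3 of that paper that the correction hardly matters once the fixed effects are removed.

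\section{Conclusions}

With dummies for both clustering dimensions, the eigenvalue correction can destroy the consistency of slope standard errors. It inflates the conventional variance estimator by a factor of order $\log G$, and it converts the three-term jackknife into the two-term one.

The remedy is to extract the slope block before making any correction. That block does not depend on the coding of the dummies. Under Assumption 1, it is consistent and positive definite with probability tending to one, so correcting it is harmless. Implementations that absorb the fixed effects and correct only the slope block are therefore not affected by our results. Neither is the max-se procedure of MNW, which never uses the other blocks.

Theorem 2 holds for any sample that meets its conditions, but Theorems 1 and 3 are proved only for balanced Gaussian panels. In particular, we have not determined the size of the inflation in $\hat V_1^{(3+)}$ when the scores remain strongly correlated within clusters after the fixed effects are removed.

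\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem 1}

Set $\sigma=1$, $n=G+H$, and $\ell=H/G$, and let $C$ denote a generic constant. We identify $N$-vectors with $G\times H$ arrays. A tilde denotes two-way demeaning, and $\circ$ denotes the entrywise product, applied to each regressor separately. The unit vectors of $\mathbb R^n$ are $e_g$ and $e_h$. For a $G\times H$ array $A$, put
\[
\cJ(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad
\cL(A)=\sum_{g,h}A_{gh}(e_g+e_h)(e_g+e_h)^\top .
\]
Let $U=G^{-1/2}u$, $Y=\cJ(U)$, $\Lambda=\diag(\ell\,\mathbf I_G,\mathbf I_H)$, and $P=\cL(U\circ U-\iota\iota^\top/G)$. Direct calculation gives $\E\|P\|_F^4\le C$. We also use the standard bound $\Pr(\|U\|>1+\sqrt\ell+x)\le e^{-Gx^2/2}$ (Davidson and Szarek, 2001).

Put $t_0=(\log G)^{3/2}/G$ and $t_1=(\log G)^{-1/2}$. Fix a large $T$ and then a small $\delta>0$. Let $\cT$ consist of the points $T(1+\delta)^{-j}\ge t_0$, $j=0,1,\ldots$, and let $\cT_1=\cT\cap(0,t_1]$. Call a random function of $t$ \emph{negligible} if its largest modulus on the relevant grid is $o_P(1)$. Because $\sum_{t\in\cT}(Gt)^{-1}=O((\log G)^{-3/2})$, any function whose first or second absolute moment is $O(\log G/(Gt))$ is negligible.

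The first lemma is a local Marchenko--Pastur law. It combines Gaussian integration by parts (Khorunzhy, Khoruzhenko, and Pastur, 1996; He, Knowles, and Rosenthal, 2018) with a continuity argument of the kind used by Erd\H os, Schlein, and Yau (2009). We cannot simply quote the law of Bloemendal et al.\ (2014). Our matrix contains the dependent perturbation $P$, and the upper bound in Theorem 1 requires scales within a small power of $\log G$ of the eigenvalue spacing.

\begin{lemma}\label{l1}
Let $\cR=(Y^2-P-\Lambda-it\Lambda^2)^{-1}$. Let $\tr_1$ and $\tr_2$ denote $G^{-1}$ times the traces of the $G\times G$ and $H\times H$ diagonal blocks, and put $m_j=\tr_j\cR$ and $k_j=\tr_j(Y^2\cR)$. Then $\E\|\cR\|_F^2\le CG/t$ on $\cT$, and, uniformly on $\cT_1$,
\[
(m_1,m_2,k_1,k_2)\Pto\Big(c\,s(c),\ \frac{s(1/c)}c,\ 1+s(c),\ \frac{1+s(1/c)}c\Big).
\]
\end{lemma}

\begin{proof}
The matrix $\cR$ is complex symmetric, $\|\cR\|\le C/t$, and $\im\cR=t\cR\Lambda^2\cR^*$. With $\mu=\im(m_1+m_2)>0$, it follows that
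\begin{equation}\label{ward}
\Psi:=G^{-2}\|\cR\|_F^2\le C\mu/(Gt).
\end{equation}
Taking block traces in the definition of $\cR$ gives
\begin{equation}\label{lin}
k_1=1+(\ell+it\ell^2)m_1+\epsilon_1,\qquad k_2=\ell+(1+it)m_2+\epsilon_2,
\end{equation}
where $\epsilon_j=\tr_j(P\cR)$ satisfies $|\epsilon_j|\le\|P\|_F\Psi^{1/2}$.

\emph{Integration by parts.} Write $\partial_{gh}=\partial/\partial U_{gh}$. For smooth functions $F_{gh}$ of $U$ with polynomially bounded derivatives, the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1) states that
\begin{equation}\label{div}
\E\Big|\frac1G\sum_{g,h}U_{gh}F_{gh}-\frac1{G^2}\sum_{g,h}\partial_{gh}F_{gh}\Big|^2
\le\frac1{G^3}\E\sum_{g,h}|F_{gh}|^2+\frac1{G^4}\E\sum_{g,h,g',h'}|\partial_{g'h'}F_{gh}|^2 .
\end{equation}
We apply this to the upper-right block of $F=Y_1\cR Y_2$, for $(Y_1,Y_2)=(\mathbf I,Y)$, $(Y,\mathbf I)$, and $(\mathbf I,\mathbf I)$. With $E_{gh}=e_ge_h^\top+e_he_g^\top$, we have $\partial_{gh}Y=E_{gh}$ and
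\[
\partial_{gh}\cR=-\cR\big(E_{gh}Y+YE_{gh}-2U_{gh}(e_g+e_h)(e_g+e_h)^\top\big)\cR .
\]
The constants in the next two bounds are polynomials in $\|U\|$. They may be treated as fixed, because $\|\cR\|\le CG$ and large values of $\|U\|$ contribute only an exponentially small amount to expectations.

First, $\sum_{g,h}\|\partial_{gh}F\|_F^2\le C(G\|\cR\|_F^2+\|\cR\|_F^4)$. For the term containing $U_{gh}$, this uses the fact that the rows and columns of $U$ have norm at most $\|U\|$.

Second, with $A=Y_1\cR$ and $B=\cR Y_2$,
\[
G^{-2}\sum_{g,h}[Y_1(\partial_{gh}\cR)Y_2]_{gh}=-\tr_1A\,\tr_2(YB)-\tr_1(AY)\tr_2B+O(\Psi).
\]
Indeed, the remainder is $G^{-2}$ times the sum over $g,h$ of
\[
-A_{gh}(YB)_{gh}-(AY)_{gh}B_{gh}+2U_{gh}(A_{gg}+A_{gh})(B_{gh}+B_{hh}),
\]
and that sum is at most $C\|A\|_F\|B\|_F$ in modulus.

Let $\tau=G^{-1}\sum U_{gh}\cR_{gh}$, which equals $\tr_j(Y\cR)$ and $\tr_j(\cR Y)$ for $j=1,2$. Note that $\tr_2(Y\cR Y)=k_1$ and $\tr_1(Y\cR Y)=k_2$. The three choices of $F$ yield
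\[
k_1=\ell m_1-m_1k_1-\tau^2+d_1,\qquad k_2=m_2-m_2k_2-\tau^2+d_2,
\]
and
\begin{equation}\label{tau}
\tau(1+m_1+m_2)=d_3 .
\end{equation}
By \eqref{ward}, \eqref{div}, and Cauchy--Schwarz,
\begin{equation}\label{errs}
\E|d_j|^2\le\frac{C(1+\E\mu^2)}{(Gt)^2},\qquad\E|\epsilon_j|^2\le\frac{C(\E\mu^2)^{1/2}}{Gt}.
\end{equation}
Substituting \eqref{lin}, we obtain
\begin{equation}\label{quad}
p_j(m_j)=-\tau^2+d_j-\epsilon_j(1+m_j),\qquad j=1,2,
\end{equation}
where
\[
p_1(m)=(\ell+it\ell^2)m^2+(1+it\ell^2)m+1,\qquad p_2(m)=(1+it)m^2+(\ell+it)m+\ell .
\]

\emph{A moment bound.} From \eqref{quad}, $|m_j|^2\le C(1+|\tau|^2+|d_j|+|\epsilon_j|^2)$. From \eqref{tau}, $|\tau|\le|d_3|/\mu$, so either $\mu^2\le|d_3|$ or $|\tau|^2\le|d_3|$. In both cases,
\[
\mu^2\le C\Big(1+\sum_j|d_j|+\sum_j|\epsilon_j|^2\Big).
\]
Together with \eqref{errs}, this gives $\E\mu^2\le C(1+\E\mu^2)^{1/2}$, and hence $\E\mu^2\le C$. The bound on $\E\|\cR\|_F^2$ follows, and all the $d_j$ and $\epsilon_j$ are negligible on $\cT$.

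\emph{Choice of root.} The Stieltjes transform $s(c,x)$ of the Marchenko--Pastur law with ratio $c$ solves $cxs^2+(x+c-1)s+1=0$. Its boundary value at $x=1$ is $s(c)$. Thus
\[
m_1^*=c\,s(c,1+it/c),\qquad m_2^*=c^{-1}s(1/c,1+it)
\]
are roots of the limits of $p_1$ and $p_2$, and they are continuous on $[0,T]$. They are simple roots, because the discriminant for ratio $c$ vanishes only at $x=(1\pm\sqrt c)^2$, and neither $c$ nor $1/c$ equals 4. Moreover, $\im(m_1^*+m_2^*)>0$ on $[0,T]$.

By \eqref{tau} and \eqref{quad}, there are therefore a constant $\epsilon_0>0$ and a random $r_G=o_P(1)$ such that, at every grid point,
\[
\max_j|m_j-m_j^*|\le\epsilon_0\quad\Longrightarrow\quad\max_j|m_j-m_j^*|\le r_G .
\]
The same conclusion holds at $t=T$. There $m_j$ and $m_j^*$ are $O(1/T)$, so $|1+m_1+m_2|\ge1/2$, while the other root of $p_j$ is near $-1$.

Finally, $|dm_j/dt|\le C\|\cR\|_F^2/G\le C\mu/t$. Starting from a point where $\mu$ is bounded, one grid step thus changes $m_j$ by $O(\delta)$. For small $\delta$, induction down the grid shows that $m_j-m_j^*$ is negligible. The stated limits follow from $t_1\to0$ and \eqref{lin}.
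\end{proof}

We next express the CRVE in terms of these matrices. Let $\bar D$ contain all $n$ dummies, and put $\bar W=\bar D^\top\bar D=\cL(\iota\iota^\top)$. Its null vector is $f_0=(\iota_G^\top,-\iota_H^\top)^\top$, and its other eigenvalues lie in $[\min\{G,H\},n]$. Write $D=\bar DF_0$, and define
\[
W=D^\top D,\qquad Q=\tilde Z^\top\tilde Z,\qquad\bar d=\bar D^\top Z,\qquad S=\bar D^\top(\tilde Z\circ\hat u).
\]
If the regressors in the middle factor of \eqref{cv1} are taken to be $[\tilde Z\;\;\bar D]$, its blocks are a $p\times p$ matrix $a_0$ and
\begin{align*}
\bar\psi&=\diag(c_H\mathbf I_G,c_G\mathbf I_H)\,\cJ(\hat u)S-c_I\bar D^\top(\tilde Z\circ\hat u\circ\hat u),\\
\bar\Sigma&=\diag(c_H\hat u\hat u^\top,\,c_G\hat u^\top\hat u)-c_I\cL(\hat u\circ\hat u).
\end{align*}
The columns of $\bar d$, $\bar\psi$, and $\bar\Sigma$ are orthogonal to $f_0$.

\begin{lemma}\label{l2}
Let $\tilde Y=\cJ(\tilde U)$, $\cA=\tilde Y^2-\cL(U\circ U)$, and $S^\circ=\bar D^\top(\nu\circ u)$. Let $\Upsilon=[\,G^{-1/2}\Lambda Z_0\;\;\,G^{-1}\tilde YS^\circ]$, where the rows of $Z_0$ are the $\xi_g^\top$ and $\zeta_h^\top$. Then
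\[
\|\bar\Sigma/G-\cA\|=O_P\Big(\frac{\log G}G\Big),\quad\|S-S^\circ\|=O_P(G^{1/2}),\quad\big\|G^{-3/2}[\bar d\;\;\bar\psi]-\Upsilon\big\|=O_P(G^{-1/2}).
\]
\end{lemma}

\begin{proof}
We have $c_J=1+O(1/G)$ and $\hat u=\tilde u-\tilde Z(\hat\beta-\beta)$, where $\hat\beta-\beta=O_P(1/G)$. Hence $\|\hat u-\tilde u\|=O_P(G^{-1/2})$, and the entries of $\hat u\circ\hat u-\tilde u\circ\tilde u$ are uniformly $O_P(\log G/G)$. Also, $\|\cL(A)\|$ is at most $\|A\|$ plus the largest modulus of a row or column sum of $A$. In particular, it is at most $Cn\max|A_{gh}|$.

Write $u-\tilde u=\alpha\iota^\top+\iota\gamma^\top$, where $\gamma$ contains the centered column means and $\alpha$ the row means. These vectors are independent of $\tilde u$, with norms $O_P(1)$ and entries uniformly $O_P((\log G/G)^{1/2})$. Then
\[
u\circ u-\tilde u\circ\tilde u=2\diag(\alpha)\tilde u+2\tilde u\diag(\gamma)+(u-\tilde u)\circ(u-\tilde u).
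\]
The sum of the first two terms has norm $O_P(\sqrt{\log G})$. Its row and column sums are $2\tilde u\gamma$ and $2\tilde u^\top\alpha$, which are conditionally normal with variances $O_P(1)$. The last term has entries uniformly $O_P(\log G/G)$. Thus $\|\cL(u\circ u-\tilde u\circ\tilde u)\|=O_P(\log G)$, and the first claim follows.

Since $\tilde Z=\tilde\nu$,
\[
S-S^\circ=\bar D^\top\big((\tilde\nu-\nu)\circ u+\tilde\nu\circ(\tilde u-u)+\tilde\nu\circ(\hat u-\tilde u)\big).
\]
The first two terms have second moments $O(G)$, by conditioning on $\nu$ and on $u$, respectively. The third has norm at most $\|\bar D\|\,O_P(1)=O_P(G^{1/2})$. This proves the second claim.

Conditioning on $u$ also gives $\|\bar D^\top(\tilde\nu\circ\tilde u\circ\tilde u)\|=O_P(G)$, and replacing $\tilde u$ by $\hat u$ adds $O_P(G^{1/2}\log G)$. Lastly, $\|S^\circ\|=O_P(G)$ and $\|\bar d-G\Lambda Z_0\|=O_P(G)$. The third claim follows.
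\end{proof}

\begin{lemma}\label{l3}
Let $\cG=F_0(F_0^\top\bar\Sigma F_0-itW^2/G)^{-1}F_0^\top$. Uniformly on $\cT_1$,
\[
N^{-1}[\bar d\;\;\bar\psi]^\top\cG\,[\bar d\;\;\bar\psi]\Pto\diag\big(s(c)\Omega_G+s(1/c)\Omega_H,\ (1-\Delta)\Omega\big).
\]
\end{lemma}

\begin{proof}
Put $\cM=G^{-2}\bar WF_0F_0^\top\bar W+f_0f_0^\top/n$. Both $\bar\Sigma$ and $\bar W$ annihilate $f_0$, and the columns of $F_0$ project onto a basis of $f_0^\perp$. Therefore, as a bilinear form on $f_0^\perp$, $\cG$ equals $G^{-1}\cR_3$, where $\cR_3=(\bar\Sigma/G-it\cM)^{-1}$. We pass from $\cR$ to $\cR_3$ in three steps.

\emph{Changes of bounded rank.} Let $E_0$ contain the unit vectors of the one or two reference clusters. Then $F_0F_0^\top=\mathbf I+\chi\chi^\top-E_0E_0^\top$, where $\chi=0$ for Coding A and $\chi=(\iota_G^\top,0)^\top$ for Coding B. Thus $\cM=\cM_0-ww^\top$, with $w=\bar WE_0/G$. The matrix $\cM_0$ satisfies $\cM_0\succeq C^{-1}\mathbf I$, is invariant to relabeling the clusters within each dimension, and differs from $\Lambda^2$ by a matrix of bounded rank. Likewise, $\cA-(Y^2-P-\Lambda)$ has bounded rank.

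Hence $\cR_1=(\cA-it\cM_0)^{-1}$ has norm at most $C/t$, and $\cR_1-\cR$ has bounded rank. It follows that $\E\|\cR_1\|_F^2\le CG/t$. By exchangeability, $\E\|\cR_1e_j\|^2\le C/t$ for every $j$. Since $\|w-\Lambda E_0\|\le CG^{-1/2}$, we obtain
\[
\Pr\big(t\|\cR_1ww^\top\|>1/2\big)\le Ct .
\]
These probabilities sum to $O(t_1)$ over $\cT_1$. Thus there is an event, depending only on $u$ and with probability tending to one, on which $\|U\|\le C$ and
\[
\cR_2:=(\cA-it\cM)^{-1}=(\mathbf I+it\cR_1ww^\top)^{-1}\cR_1
\]
has norm at most $C/t$ throughout $\cT_1$. The difference $\cR_2-\cR$ again has bounded rank. All expectations below are restricted to this event, so that $\E\|\cR_2\|_F^2\le CG/t$.

\emph{Conditioning on $u$.} Given $u$, the two halves of $\Upsilon$ are independent and normal, with mean zero and variance matrices of norm $O(1/G)$. The variance matrix of ${\rm vec}(S^\circ/G)$ is $\Omega\otimes G^{-1}\cL(U\circ U)$. Each entry of $\Upsilon^\top\cR_2\Upsilon$ has conditional variance at most $C\|\cR_2\|_F^2/G^2$, so its deviation from the conditional mean is negligible.

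The off-diagonal blocks have conditional mean zero. The diagonal blocks have conditional means
\[
\ell^2(\tr_1\cR_2)\,\Omega_G+(\tr_2\cR_2)\,\Omega_H
\qquad\text{and}\qquad
G^{-1}\tr\big(\tilde Y\cR_2\tilde Y\cL(U\circ U)\big)\Omega .
\]
Now $\cR_2-\cR$, $\tilde Y-Y$, and $\cL(U\circ U)-\Lambda-P$ all have bounded rank, so removing them changes these means by $O(1/(Gt))$. Removing $P$ changes the second by at most $C\|P\|_F\Psi^{1/2}$. Up to negligible terms, the means are therefore $\ell^2m_1\Omega_G+m_2\Omega_H$ and $(\ell k_2+k_1)\Omega$. By Lemma \ref{l1}, $\Upsilon^\top\cR_2\Upsilon$ converges to $1/c$ times the limit claimed in the lemma.

\emph{Changes of small norm.} By Lemma \ref{l2}, $\|\bar\Sigma/G-\cA\|=o_P(t_0)$. With probability tending to one, it follows that $\|\cR_3\|\le C/t$ and $\|\cR_3\Upsilon\|\le2\|\cR_2\Upsilon\|$ on $\cT_1$. Replacing $\cR_2$ by $\cR_3$ and $\Upsilon$ by $G^{-3/2}[\bar d\;\;\bar\psi]$ thus changes the bilinear form by at most
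\[
O_P(1)\Big(\frac{\log G}{G}\|\cR_2\Upsilon\|^2+G^{-1/2}\|\cR_2\Upsilon\|+\frac1{Gt}\Big),
\]
where the $O_P(1)$ factor does not depend on $t$. This is negligible, because $\E\|\cR_2\Upsilon\|^2\le C/t$. The result follows from $G^2/N\to c$.
\end{proof}

\subsubsection*{Proof of part (i)}

Write $V=\hat V_1^{(3)}$, so that $V_\bb=Q^{-1}a_0Q^{-1}$. The rows of $S^\circ$ are independent within each clustering dimension. By the law of large numbers and Lemma \ref{l2}, $Q/N$ and each of the three sums in $a_0/N$ converge to $\Omega$. Hence $a_0/N\Pto\Omega$ and $NV_\bb\Pto\Omega^{-1}$.

\subsubsection*{Proof of part (ii)}

Define
\[
\Phi(t)=\big[G^2V^2(G^2V^2+t^2\mathbf I)^{-1}\big]_\bb=\mathbf I-t\im\big[(GV-it\mathbf I)^{-1}\big]_\bb .
\]
Since $|x|=(2/\pi)\int_0^\infty x^2(x^2+t^2)^{-1}dt$,
\begin{equation}\label{int}
[V^+]_\bb=\frac12V_\bb+\frac1{\pi G}\int_0^\infty\Phi(t)\,dt .
\end{equation}
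In the positive semidefinite order, $\Phi(t)$ is decreasing, $t^2\Phi(t)$ is increasing, and $\Phi(t)\preceq\mathbf I$.

By partitioned inversion, $[(GV-it\mathbf I)^{-1}]_\bb=(Gq-it\mathbf I)^{-1}$, where
\[
q=V_\bb-V_{\beta\theta}(V_{\theta\theta}-it\mathbf I/G)^{-1}V_{\theta\beta}.
\]
Thus $q^{-1}$ is the slope block of the inverse of $V-(it/G)\diag(0,\mathbf I)$. Let $b=W^{-1}D^\top Z$, so that $Z=\tilde Z+Db$. Changing the regressors from $[Z\;\;D]$ to $[\tilde Z\;\;D]$ is a block-triangular congruence that leaves $\diag(0,\mathbf I)$ unchanged. Consequently,
\begin{align*}
q^{-1}&=\begin{pmatrix}Q\\F_0^\top\bar d\end{pmatrix}^{\!\top}
\begin{pmatrix}a_0&\bar\psi^\top F_0\\F_0^\top\bar\psi&F_0^\top\bar\Sigma F_0-itW^2/G\end{pmatrix}^{\!-1}
\begin{pmatrix}Q\\F_0^\top\bar d\end{pmatrix}\\
&=\bar d^\top\cG\bar d+(Q-\bar d^\top\cG\bar\psi)(a_0-\bar\psi^\top\cG\bar\psi)^{-1}(Q-\bar\psi^\top\cG\bar d).
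\end{align*}
By Lemma \ref{l3}, $N^{-1}q^{-1}\Pto\Gamma$ uniformly on $\cT_1$. In particular, $\|Gq\|/t$ is negligible. Expanding $(Gq-it\mathbf I)^{-1}$ gives
\begin{equation}\label{phi}
\Phi(t)=-\frac Gt\im q+O\Big(\frac{\|Gq\|^2}{t^2}\Big)=\frac G{Nt}\big(\pi\cK+o_P(1)\big)
\end{equation}
uniformly on $\cT_1$.

Let $t_*$ and $t^*$ be the endpoints of $\cT_1$, so that $\log(t^*/t_*)\sim\log G$. By \eqref{phi} and monotonicity, the integral of $\Phi$ over $[t_*,t^*]$ lies between $(1+\delta)^{-1}$ and $1+\delta$ times $(G/N)(\pi\cK+o_P(1))\log G$. It remains to show that both tails are $o_P(\log G/G)$.

For $t\le t_*$, $\|\Phi(t)\|\le\min\{1,t_*^2\|\Phi(t_*)\|/t^2\}$. The lower tail is therefore at most
\[
2t_*\|\Phi(t_*)\|^{1/2}=O_P\big((\log G)^{3/4}/G\big).
\]

The upper tail is at most $G^2(\|V_\bb\|^2+\|V_{\theta\beta}\|^2)/t^*$. Let $\bar v=\bar W^\dagger(\bar\psi Q^{-1}-\bar dV_\bb)$, where $\dagger$ denotes the Moore--Penrose inverse. Then $DV_{\theta\beta}=\bar D\bar v$, so each row of $V_{\theta\beta}$ is a row of $\bar v$ plus or minus a reference row. By Lemma \ref{l2}, $\|\bar v\|_F^2=O_P(G^{-3})$. By exchangeability, a reference row has squared norm $O_P(G^{-4})$. Hence $\|V_{\theta\beta}\|^2=O_P(G^{-3})$, and the upper tail is $O_P((\log G)^{1/2}/G)$.

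Substituting into \eqref{int} and letting $\delta\to0$ completes the proof. \qed

\section{Proofs of Theorems 2 and 3}

In this appendix, $V=\hat V_3^{(3)}=LL^\top-\cC$. The map $A\mapsto A^+$ is the Frobenius projection onto a convex cone, so it and $A\mapsto A^-=(-A)^+$ are 1-Lipschitz in the Frobenius norm.

\begin{lemma}\label{l4}
Suppose that $V_{\theta\theta}$ is positive definite. Let $B=V_{\theta\theta}^{-1}V_{\theta\beta}$ and $R=V_\bb-V_{\beta\theta}B$. Then $\|V^--\diag(R^-,0)\|_F\le4\|B\|\,\|R\|_F$.
\end{lemma}

\begin{proof}
Write $V=\bar R+M$, where $\bar R=\diag(R,0)$ and $M=[B\;\;\mathbf I]^\top V_{\theta\theta}[B\;\;\mathbf I]\succeq0$. Let $\Pi$ project onto the null space $\{(x,-Bx)\}$ of $M$. The distance from $(x,0)$ to this space is at most $\|Bx\|$, so $\|\bar R-\Pi\bar R\Pi\|_F\le2\|B\|\,\|R\|_F$. Since $M$ and $\Pi\bar R\Pi$ have orthogonal ranges, $(M+\Pi\bar R\Pi)^-=(\Pi\bar R\Pi)^-$. Now apply the Lipschitz property twice.
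\end{proof}

\subsubsection*{Proof of Theorem 2}

Put $M_0=L_\theta L_\theta^\top$ and $l=L_\beta\mathbf n$. By hypothesis,
\[
V_{\theta\theta}^{-1}=M_0^{-1/2}(\mathbf I+E)M_0^{-1/2},\qquad\|E\|\le\frac{\eta^2}{1-\eta^2},\qquad\|M_0^{-1/2}\|\le\frac{\eta}{\sqrt{v_0}} .
\]
Write $M_0^{-1/2}V_{\theta\beta}=w_0-w_1$, where $w_0=M_0^{-1/2}L_\theta L_\beta^\top$ and $w_1=M_0^{-1/2}\cC_{\theta\beta}$. Then $w_0^\top w_0=L_\beta L_\beta^\top-ll^\top$. Because $\cC\succeq0$ and $\cC_{\theta\theta}\preceq\eta^2M_0$, we also have $\|w_1\|_F^2\le\eta^2\tr\cC_\bb$. Hence $\|w_0-w_1\|_F^2\le(1+\eta^2)v_0$ and $2\|w_0\|_F\|w_1\|_F\le\eta v_0$.

In the notation of Lemma \ref{l4}, these bounds give $\|B\|\le3\eta/2$ and
\[
\|R-(ll^\top-\cC_\bb)\|_F\le\Big(\eta+\eta^2+\frac{\eta^2(1+\eta^2)}{1-\eta^2}\Big)v_0\le3\eta v_0 .
\]
Thus $\|R\|_F\le5v_0/2$. Since $(-\cC_\bb)^-=\cC_\bb$, Lemma \ref{l4} and the Lipschitz property yield
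\[
\|[V^-]_\bb-\cC_\bb\|_F\le15\eta v_0+3\eta v_0+\|l\|^2 .
\]
The theorem follows from $V^+-LL^\top=V^--\cC$. \qed

\subsubsection*{Proof of Theorem 3}

We keep the notation of Appendix A, including $\sigma=1$. Let $\rho=(\log G/G)^{1/2}$, and let $\epsilon$ be a sufficiently small constant multiple of $1/\log G$, so that $\rho/\epsilon\to0$. Put $f=(\iota_G^\top,-\iota_{H-1}^\top)^\top$ and $\Xi=[\mathbf I\;\;f]$. Then $\bar D=D\Xi$, the null space of $\Xi$ is spanned by $f_0$, and $\Xi\Xi^\top=\mathbf I+ff^\top$.

\emph{Intersections.} Omitting observation $i$ changes the estimates by $-(X^\top X)^{-1}X_i^\top\hat u_i/(1-h_i)$, and the leverages $h_i$ tend to zero uniformly. Hence $N\cC_\bb\Pto\Omega^{-1}$ and $\cC\preceq O_P(\log G)(X^\top X)^{-1}$. The $\theta\theta$ block of $(X^\top X)^{-1}$ is $\Xi\bar W^\dagger\Xi^\top+bQ^{-1}b^\top$, and $\|b\|^2=O_P(G)$. Therefore,
\begin{equation}\label{Cb}
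\cC_{\theta\theta}\preceq O_P(\rho^2)\,\Xi\Xi^\top .
\end{equation}

\emph{Slopes.} Omitting cluster $g$ leaves a balanced panel and changes $\hat\beta$ by
\[
\delta_g=-\Big(\frac{G-1}GQ-\sum_h\tilde z_{gh}\tilde z_{gh}^\top\Big)^{-1}\sum_h\tilde z_{gh}\hat u_{gh}.
\]
The other dimension is symmetric. The matrix sums here are uniformly $O_P(G)$, so Lemma \ref{l2} gives $\|L_\beta+(N\Omega)^{-1}S^{\circ\top}\|_F=o_P(1/G)$. It follows that $NL_\beta L_\beta^\top\Pto2\Omega^{-1}$, which proves the two initial claims. For a nonrandom orthogonal projection $\Pi$, $\E\|S^{\circ\top}\Pi\|_F^2=\tr\Omega\,\tr(\Pi\bar W)$. Hence
\begin{equation}\label{proj}
\|L_\beta\Pi\|_F=o_P(1/G)\quad\text{whenever ${\rm rank}(\Pi)=o(G)$.}
\end{equation}

\emph{Fixed effects.} When cluster $g$ is omitted, one solution of the normal equations changes $\hat\theta$ by
\[
-b\,\delta_g-\frac1{G-1}\,\Xi\sum_h(\hat u_{gh}-\tilde z_{gh}^\top\delta_g)\,e_h .
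\]
Over all $n$ clusters, these vectors form a matrix $\Xi E_1$ with $\|E_1\|=O_P(G^{-1/2})$, because $\|\hat u\|=O_P(G^{1/2})$ and $\|b\|\,\|L_\beta\|=O_P(G^{-1/2})$. Our convention adds to column $j$ the multiple of $\Xi e_j$ that sets the designated coefficient to zero. Since $\max_j|\hat\theta_j-\theta_j|=O_P(\rho)$, we obtain
\begin{equation}\label{Lth}
L_\theta=\Xi(\Theta+E),\qquad\|E\|=O_P(\rho).
\end{equation}
Here $\Theta$ is nonrandom and diagonal. Its entries are $-\theta_1,\ldots,-\theta_{n-1},-\theta_1$, each multiplied by the appropriate factor $((J-1)/J)^{1/2}$.

\emph{Proof of part (i).} Every $|\Theta_{jj}|$ is at least $\epsilon$. By \eqref{Cb}, \eqref{Lth}, and $v_0=O_P(G^{-2})$, Theorem 2 applies with $\eta=O_P(\rho/\epsilon)$. The vector $\mathbf n$ is proportional to $(\mathbf I+\Theta^{-1}E)^{-1}\Theta^{-1}f_0$, so it is within $o_P(1)$ of a nonrandom unit vector, up to sign. By \eqref{proj}, $\|L_\beta\mathbf n\|^2=o_P(1/N)$, and the result follows.

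\emph{Proof of part (ii).} We first bound $V^-$. For a unit vector $x=(x_\beta,x_\theta)$, \eqref{Cb} gives $x^\top\cC x\le O_P(\rho^2)(1+(f^\top x_\theta)^2)$. By \eqref{Lth} and $|\Theta_{nn}|\ge\epsilon$, the last element of $L^\top x$ has modulus at least $\epsilon|f^\top x_\theta|/2-O_P(\rho)$. Both bounds are uniform in $x$. Hence $x^\top Vx\ge-O_P(\rho^2)$ uniformly, so that $\|V^-\|=O_P(\rho^2)$.

Consider the vectors $v$ that are orthogonal to $f_0$ and vanish at every $j$ with $|\Theta_{jj}|<\epsilon$. Their images $\Theta v$ form a nonrandom subspace of codimension $o(G)$. Choose such a $v$ for which $\Theta v$ is the projection of $L_\beta^\top a$ onto this subspace. Then $\|v\|=O_P(1/(\epsilon G))$. Since $v\perp f_0$, we can write $v=\Xi^\top x_\theta$ for some $x_\theta$ with $\|x_\theta\|\le\|v\|$.

Let $\omega=(a,-x_\theta)$. By \eqref{proj} and \eqref{Lth},
\[
\|L^\top\omega\|=\|L_\beta^\top a-\Theta v-E^\top v\|=o_P(1/G).
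\]
By \eqref{Cb}, $\omega^\top\cC\omega=a^\top\cC_\bb\,a+o_P(1/N)$. Because $V^-\succeq-V$, it follows that $\omega^\top V^-\omega\ge a^\top\cC_\bb\,a-o_P(1/N)$. Finally, the triangle inequality gives
\[
\big(a^\top[V^-]_\bb\,a\big)^{1/2}\ge(\omega^\top V^-\omega)^{1/2}-\|V^-\|^{1/2}\|x_\theta\|,
\]
and the last term is $o_P(1/G)$. The result follows from $V^+=LL^\top-\cC+V^-$. \qed

\begin{thebibliography}{99}
\bibitem{} Bloemendal, A., L. Erd\H os, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electronic Journal of Probability} 19(33), 1--53.
\bibitem{} Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.
\bibitem{} Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2025). Analytic inference with two-way clustering. Working paper.
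\bibitem{} Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\bibitem{} Erd\H os, L., B. Schlein, and H.-T. Yau (2009). Local semicircle law and complete delocalization for Wigner random matrices. \emph{Communications in Mathematical Physics} 287, 641--655.
\bibitem{} He, Y., A. Knowles, and R. Rosenthal (2018). Isotropic self-consistent equations for mean-field random matrices. \emph{Probability Theory and Related Fields} 171, 203--249.
\bibitem{} Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.
\bibitem{} Khorunzhy, A. M., B. A. Khoruzhenko, and L. A. Pastur (1996). Asymptotic properties of large random matrices with independent entries. \emph{Journal of Mathematical Physics} 37, 5033--5060.
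\bibitem{} MacKinnon, J. G., M. \O. Nielsen, and M. D. Webb (2024). Jackknife inference with two-way clustering. arXiv:2406.08880, revised version.
\bibitem{} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{} Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. \emph{Econometric Theory} 27, 703--744.
\bibitem{} Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{thebibliography}

\end{document}
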